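# Certified recurrent memory: Sharp horizon-free error bounds for state space models with arbitrary bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** State space models grew out of the task of maintaining, by a recurrence, the projection of a signal's history onto $N$ basis functions. Apart from special bases, the projection obeys no closed recurrence, and the standard closures have no error bound that is a universal multiple of the projection error. We show that this defect can always be removed. For every basis, every nonincreasing weighting of the past and every $n\ge N$, there is a linear time-invariant model with $n$ states whose accumulated squared error is at most $(n+1)/(n+1-N)$ times that of the exact projection, for all inputs and all horizons. The result holds for every contractive linear evolution. In this class the constant is optimal, even among nonlinear recurrent networks. We give an algorithm for the model and apply the bound to sliding windows, dissipative partial differential equations and Markov chains.

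## I. Introduction

Linear recurrences are the basic layer of many sequence models [1]–[4]. Their design goes back to *online function approximation* [1], [2]: fix a weighting of the past and $N$ basis functions, and let the state hold the best approximation of the history in that basis. A model that stores its whole context can recompute this projection at every step. A recurrence must obtain it from its previous, already lossy, state. How much accuracy does this restriction cost?

For special pairs of basis and weight it costs nothing. The scaled Legendre memory is the main example [2], [7]. For a sliding window, however, the exact update needs the sample that leaves the window, and HiPPO replaces that sample by its own reconstruction [2]. SaFARi extends this recipe to arbitrary frames with uniform weights and analyzes the resulting errors [6]. Other analyses treat particular bases [5] or bound only the exact projection [8]. To our knowledge, it has remained open whether a general basis can be tracked with $O(N)$ states and a bounded loss. The recipe above does not achieve this: for the Fourier basis it does not even converge (Section V-A).

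We answer the question affirmatively. With $2N-1$ states the squared error exceeds that of the exact projection by a factor of at most $2$, and with $N+\lceil N/\varepsilon\rceil-1$ states by at most $1+\varepsilon$. These factors do not depend on the basis, the window length, the number of channels or the input. Consequently, a linear recurrence with $O(N)$ states competes with every encoder that has an $N$-dimensional code and a linear decoder, including attention.

Our formulation of the problem draws on the certification method of Hillebrecht and Unger for physics-informed neural networks [9]. They regard a surrogate as the exact solution of a perturbed evolution equation and propagate its residual with the semigroup of that equation. This applies here because a history solves a transport equation whose boundary value is the input. With the residual measured in the norm of the state space, the resulting bound grows with the memory horizon. We instead construct a low-rank seminorm for the residual in which errors do not accumulate, and define the recurrence by minimizing a physics-informed loss in that seminorm.

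Several neighboring results are of a different kind. Memory capacities [10] and sparse recovery bounds [11] do not compare a recurrence with a given projection. Linear sequence autoencoders [12] are exact at full rank and are truncated otherwise. Balanced truncation and Hankel-norm approximation [13], [14] bound the error by the energy of the input, so they give no gain on inputs that the basis represents well. Standard bounds for Galerkin reduced models depend on the horizon or on further properties of the dynamics [15].

Two ingredients of the proof have classical origins. The energy argument is that of $H^\infty$ filtering [16], where reduced-order filters are characterized by matrix inequalities with a rank constraint [17]. What we add is a solution with a universal rank bound. Its proof adapts Garsia's proof of the maximal ergodic theorem [18] to operators; see [19] for the noncommutative maximal theorem. Our constant also occurs in column subset selection [20].

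*Notation.* Hilbert spaces are real and separable, and are complexified when needed. For self-adjoint operators, $\succeq$ is the usual order and $Z_+$ is the positive part of $Z$. For $W\succeq0$ we write $\|a\|_W^2=\langle Wa,a\rangle$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$.

## II. Problem description

Let $x_1,x_2,\dots\in\mathbb R^m$ be an input, with $x_t=0$ for $t\le0$, and let $w_0\ge w_1\ge\dots\ge0$ be weights. The history $u_t=(x_t,x_{t-1},\dots)$ belongs to the space $X$ with norm $\|f\|^2=\sum_kw_k|f_k|^2$, where lags of weight zero are dropped. A sliding window of length $L$ has $w_k=1$ for $k<L$ and $w_k=0$ otherwise. With $Tf=(0,f_0,f_1,\dots)$ and $v_t=(x_t,0,\dots)$, the history solves the discrete transport equation

$$
u_t=Tu_{t-1}+v_t,\qquad u_0=0. \tag{1}
$$

**Problem II.1.** Given an $N$-dimensional space $V$ of histories, find a small recurrence that reconstructs $u_t$ almost as well as the orthogonal projection onto $V$.

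Since the weights are nonincreasing, $\|T\|\le1$. We use no other property of the shift, and we allow arbitrary $v_t\in X$.

**Assumption II.2.** $X$ is a Hilbert space, $T$ is a linear operator on $X$ with $\|T\|\le1$, and $V\subseteq X$ has dimension $N\ge1$. The orthogonal projection onto $V$ is $P$, and $Q=I-P$.

A *state space model of order $n$* is

$$
z_t=Az_{t-1}+Bv_t,\qquad \hat u_t=Cz_t,\qquad z_0=0, \tag{2}
$$

with $A\in\mathbb R^{n\times n}$ and bounded linear maps $B\colon X\to\mathbb R^n$ and $C\colon\mathbb R^n\to X$. For histories, $Bv_t$ is an $n\times m$ matrix applied to $x_t$. Following [9], we view $\hat u$ as a solution of (1) perturbed by its residual $r_t$. The error $e_t=u_t-\hat u_t$ is then driven by that residual:

$$
r_t=\hat u_t-T\hat u_{t-1}-v_t,\qquad e_t=Te_{t-1}-r_t. \tag{3}
$$

**Definition II.3.** A model is *$\kappa$-certified* if, for every input $(v_t)$ and every $\tau\ge1$,

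$$
\sum_{t=1}^{\tau}\|u_t-\hat u_t\|^2\le\kappa\sum_{t=1}^{\tau}\|Qu_t\|^2. \tag{4}
$$

This is an integral form of input-to-state stability in which the disturbance is the projection error.

**Remark II.4.** The sum over time cannot be omitted. Take a scalar window of length $L>n$, let $V$ be the constants, and suppose that (2) always satisfies $\|e_t\|^2\le\kappa\|Qu_t\|^2$. Its impulse response then vanishes from lag $L$ on, and hence from lag $n$ on by the Cayley–Hamilton theorem. On a window consisting of $n$ recent zeros and $L-n$ older ones, the model outputs zero. Thus $\kappa\ge(L-n)/n$.

We can now make Problem II.1 precise.

**Problem II.5.** For $n\ge N$, determine the smallest $\kappa$ such that a $\kappa$-certified model of order $n$ exists whenever Assumption II.2 holds. In particular, decide whether it is finite.

## III. Error estimation

We first impose $\hat u_t\in V$ exactly, which gives the usual Galerkin model. We then impose it by a penalty, which gives the main result. The last two subsections treat sharpness and continuous time.

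### A. Hard constraints

Minimizing $\|r_t\|$ over $\hat u_t\in V$ yields

$$
\hat u_t=P(T\hat u_{t-1}+v_t). \tag{5}
$$

**Proposition III.1.** *If $\|T\|\le\rho$ with $0<\rho<1$, then (5) is $(1-\rho^2)^{-1}$-certified. No smaller constant is valid in general, even for scalar histories and $N=1$.*

*Proof.* We have $Qe_t=Qu_t$ and $Pr_t=0$. By (3), $Pe_t=PTe_{t-1}$, so
$$\|e_t\|^2\le\|Qu_t\|^2+\rho^2\|e_{t-1}\|^2.$$
Summation gives the bound.

For the converse, let $w_k=\rho^{2k}$, $V=\operatorname{span}\{(0,1,1,\dots)\}$ and $x_t=1$ for $t\ge1$. Then $Pv_t=0$, so $\hat u_t=0$. As $t\to\infty$, we have $\|u_t\|^2\to(1-\rho^2)^{-1}$ and $\|Qu_t\|^2\to1$. ∎

The loss of the Galerkin model can therefore be as large as the memory horizon.

### B. Soft constraints

For a bounded operator $W\succeq0$ and $\kappa>1$, put $\hat u_0=0$ and let $\hat u_t$ minimize

$$
\mathcal L_t(a)=\|a-T\hat u_{t-1}-v_t\|_W^2+\kappa\|Qa\|^2,\qquad a\in X. \tag{6}
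$$

The first term measures the residual and the second penalizes the distance from $V$.

**Proposition III.2.** *Suppose that $W\succeq0$ has finite rank and*

$$
W+\kappa Q\succeq I+T^*WT. \tag{7}
$$

*Then the minimizers of (6) are generated by a $\kappa$-certified model of order $\operatorname{rank}W$. Its matrix $A$ has spectral radius less than one, $\|C\|\le1$, and $\|A\|,\|B\|\le1+\sqrt\kappa$.*

*Proof.* By (7), $W+\kappa Q\succeq I$. Hence (6) has the unique minimizer

$$
\hat u_t=K(T\hat u_{t-1}+v_t),\qquad K=(W+\kappa Q)^{-1}W. \tag{8}
$$

Let $C$ be an isometry from $\mathbb R^{\operatorname{rank}W}$ onto the range of $K$, and put

$$
B=C^*K,\qquad A=BTC. \tag{9}
$$

Since $CB=K$, the model (2) generates (8).

Expanding the quadratic function $\mathcal L_t$ about its minimizer gives
$$\mathcal L_t(u_t)=\mathcal L_t(\hat u_t)+\|e_t\|_{W+\kappa Q}^2.$$
On the other hand, (1) gives
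$$\mathcal L_t(u_t)=\|Te_{t-1}\|_W^2+\kappa\|Qu_t\|^2.$$
Using $\mathcal L_t(\hat u_t)\ge0$ and (7), we obtain

$$
\|e_t\|^2+\|Te_t\|_W^2\le\|Te_{t-1}\|_W^2+\kappa\|Qu_t\|^2. \tag{10}
$$

This telescopes to (4), because $e_0=0$.

Inequality (10) also holds for an arbitrary initial value $\hat u_0$. With $u_t=v_t=0$ it shows that $\sum_t\|CA^tz\|^2<\infty$ for every $z$, so $A$ has spectral radius less than one. Finally, (4) with $\tau=1$ gives $\|I-K\|\le\sqrt\kappa$, and the norm bounds follow from (9). ∎

It remains to solve (7) with low rank. The obvious candidate $\sum_{j\ge0}T^{*j}PT^j$ typically has full rank. The next construction uses the surplus $(\kappa-1)Q$ in (7) to discard directions.

**Proposition III.3.** *Let $\|T\|\le\rho<1$ and $\kappa>1$. The map*

$$
\Phi(W)=\big(I-\kappa Q+T^*WT\big)_+ \tag{11}
$$

*is a $\rho^2$-contraction on the positive semidefinite Hilbert–Schmidt operators. Its fixed point satisfies (7) and*
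$$\operatorname{rank}W<\frac{\kappa N}{\kappa-1}.$$

*Proof.* Write $\Phi(W)=f(H)$, where
$$H=\kappa P+T^*WT,\qquad f(\lambda)=\max\{\lambda-(\kappa-1),0\}.$$
The operator $H$ is compact and $\kappa>1$, so $f(H)$ has finite rank.

Let $H,H'$ be two such operators, with orthonormal eigenbases $(a_i),(b_j)$ and eigenvalues $(\lambda_i),(\mu_j)$. Since $f$ is $1$-Lipschitz,

$$
\begin{aligned}
\|f(H)-f(H')\|_{\rm HS}^2
&=\sum_{i,j}(f(\lambda_i)-f(\mu_j))^2\langle a_i,b_j\rangle^2\\
&\le\sum_{i,j}(\lambda_i-\mu_j)^2\langle a_i,b_j\rangle^2=\|H-H'\|_{\rm HS}^2.
\end{aligned}
$$

Moreover, $\|T^*(W-W')T\|_{\rm HS}\le\rho^2\|W-W'\|_{\rm HS}$. Banach's theorem gives a unique fixed point $W$. It satisfies (7) because $Z_+\succeq Z$ for every self-adjoint $Z$. Evaluating (7) on $V$ shows that $W\ne0$.

Let $\Pi$ be the orthogonal projection onto the range of $W$, and let $k$ be its rank. It is the spectral projection of $H-(\kappa-1)I$ for the positive half-line, so
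$$W=\Pi\big(\kappa P-(\kappa-1)I+T^*WT\big)\Pi.$$
We take traces and use $\operatorname{tr}(\Pi P\Pi)\le N$ and $\operatorname{tr}(\Pi T^*WT\Pi)\le\rho^2\operatorname{tr}W$. This gives

$$
\operatorname{tr}W\le\kappa N-(\kappa-1)k+\rho^2\operatorname{tr}W. \tag{12}
$$

Since $(1-\rho^2)\operatorname{tr}W>0$, we conclude that $(\kappa-1)k<\kappa N$. ∎

The rank bound does not involve $\rho$, which allows us to remove the damping.

**Theorem III.4.** *Let Assumption II.2 hold and let $n\ge N$. There is a $\kappa_{N,n}$-certified model of order $n$, where*

$$
\kappa_{N,n}=\frac{n+1}{n+1-N}.
$$

*Its matrix $A$ has spectral radius at most one.*

*Proof.* For $\kappa=\kappa_{N,n}$ we have $\kappa N/(\kappa-1)=n+1$. Given $0<\rho<1$, apply Propositions III.2 and III.3 to $\rho T$. After padding with zeros, we obtain a model $(A_\rho,B_\rho,C_\rho)$ of order $n$ that is $\kappa$-certified for $u_t^\rho=\rho Tu_{t-1}^\rho+v_t$.

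The three operators are bounded uniformly in $\rho$. Along a sequence $\rho\uparrow1$, the matrices $A_\rho$ therefore converge, and the $n$ rows of $B_\rho$ and the $n$ columns of $C_\rho$ converge weakly in $X$. Denote the limits by $A,B,C$. The spectral radius of $A$ is at most one by continuity.

Fix an input and a horizon. Induction on $t$ gives $z_t^\rho\to z_t$ in $\mathbb R^n$ and $u_t^\rho\to u_t$ in norm. Hence $u_t^\rho-C_\rho z_t^\rho$ converges weakly to $u_t-Cz_t$. The norm is weakly lower semicontinuous, so (4) passes to the limit. ∎

**Remark III.5.** The same matrices handle scalar gates. Replace $T$ in (1) by $\alpha_tT$ and $A$ in (2) by $\alpha_tA$, where $|\alpha_t|\le1$ may depend on the input in any way. Then (10) remains valid, because $\|\alpha_tTe_{t-1}\|_W\le\|Te_{t-1}\|_W$, and the limit argument is unchanged.

Choosing $V$ from data gives a comparison with arbitrary encoders.

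**Corollary III.6.** *Let $(v_1,\dots,v_\tau)$ have any distribution with finite second moments. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma=\tau^{-1}\sum_t\mathbb E[u_t\otimes u_t]$. For all codes $h_t\in\mathbb R^N$, depending arbitrarily on the entire input, and every linear decoder $D$,*
$$\frac1\tau\sum_t\mathbb E\|u_t-Dh_t\|^2\ge\sum_{j>N}\lambda_j.$$
*For every $n\ge N$, some model (2) of order $n$ satisfies*
$$\frac1\tau\sum_t\mathbb E\|u_t-\hat u_t\|^2\le\kappa_{N,n}\sum_{j>N}\lambda_j.$$

*Proof.* The vector $Dh_t$ lies in a fixed space of dimension at most $N$, so the first bound is the optimality of principal components. For the second, let $V$ be spanned by $N$ leading eigenvectors of $\Sigma$ and take expectations in (4). ∎

We also need the bound at a single frequency.

**Corollary III.7.** *For the model of Theorem III.4, all $\zeta\in\mathbb C$ with $|\zeta|<1$ and all $a$ in the complexification of $X$,*

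$$
\big\|a-C(I-\zeta A)^{-1}B(I-\zeta T)a\big\|^2\le\kappa_{N,n}\|Qa\|^2. \tag{13}
$$

*Proof.* Inequality (4) extends to complex inputs by separating real and imaginary parts. For $\zeta\ne0$, take $v_1=\zeta^{-1}a$ and $v_t=\zeta^{-t}(I-\zeta T)a$ for $t\ge2$. Then $u_t=\zeta^{-t}a$ for $t\ge1$, and

$$
\zeta^tz_t=(\zeta A)^{t-1}Ba+\sum_{j=0}^{t-2}(\zeta A)^jB(I-\zeta T)a.
$$

Since $\zeta A$ has spectral radius less than one, $\|\zeta^te_t\|^2$ tends to the left side of (13). Divide (4) by $\sum_{t\le\tau}|\zeta|^{-2t}$ and let $\tau\to\infty$. The case $\zeta=0$ follows by continuity. ∎

For histories with summable weights, insert $a=(x,\zeta x,\zeta^2x,\dots)$. Then (13) shows that the transfer function from $x$ to $\hat u$ is bounded on the unit disc. Its minimal realization is therefore exponentially stable.

### C. Sharpness

The lower bounds hold for nonlinear and time-varying recurrences.

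**Theorem III.8.** *Consider models $z_t=f_t(z_{t-1},v_t)\in\mathbb R^n$, $\hat u_t=g_t(z_t)$, with fixed $z_0$ and continuous $f_1$.*

1. *For all $n\ge N$ there are $X,T,V$ satisfying Assumption II.2 for which (4) forces $\kappa\ge\kappa_{N,n}$.*
2. *For a window of length $L\ge2$ with $NL$ channels, there is an $N$-dimensional $V$ for which (4), required only for history inputs, forces $\kappa\ge L^2/(L^2-1)$ whenever $n<NL$.*

*Proof.* Let $v_1=a$ range over the unit sphere of a space of dimension greater than $n$, and let $v_t=0$ for $t\ge2$. By the Borsuk–Ulam theorem, some pair $\pm a$ produces the same $z_1$, and hence the same outputs at all times. Since
$$\|u-\hat u\|^2+\|{-u}-\hat u\|^2\ge2\|u\|^2,$$
adding (4) for these two inputs gives

$$
0<\sum_{t\le\tau}\|u_t\|^2\le\kappa\sum_{t\le\tau}\|Qu_t\|^2. \tag{14}
$$

For the first claim, let $X=\mathbb R^{n+1}$ with standard basis $b_1,\dots,b_{n+1}$. Put $Tb_1=0$ and $Tb_j=b_{j-1}$ for $j\ge2$, and let $V=\operatorname{span}\{b_1,\dots,b_N\}$. With $\tau=n+1$, the two sums in (14) are $\sum_jja_j^2$ and $\sum_j(j-N)_+a_j^2$. The claim follows from $(j-N)_+\le j/\kappa_{N,n}$ for $j\le n+1$.

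For the second claim, index the channels by $(i,k)$ with $1\le i\le N$ and $0\le k<L$. Let $\varphi_i$ be the history whose only nonzero entry at lag $k$ is $L^{-1/2}$, in channel $(i,k)$. These vectors are orthonormal; let $V$ be their span. For a single nonzero input $x_1=x$, we have $\langle u_{k+1},\varphi_i\rangle=L^{-1/2}x_{(i,k)}$. With $\tau=L$, the sums in (14) are $L|x|^2$ and $(L-1/L)|x|^2$. ∎

Theorems III.4 and III.8 solve Problem II.5: the smallest constant is exactly $(n+1)/(n+1-N)$.

### D. Continuous time

Online function approximation was originally posed in continuous time. Let $w\colon(0,\infty)\to[0,\infty)$ be nonincreasing and integrable, and let $X=L^2(w(\sigma)\,d\sigma;\mathbb R^m)$. For $x\in L^2(0,\infty;\mathbb R^m)$, extended by zero, the history is $u(t)(\sigma)=x(t-\sigma)$. It solves $\partial_tu+\partial_\sigma u=0$ with boundary value $x(t)$.

**Theorem III.9.** *For every $N$-dimensional $V\subseteq X$ and every $n\ge N$, there is an exponentially stable model $\dot z=\tilde Az+\tilde Bx$, $z(0)=0$, $\hat u=\tilde Cz$, of order at most $n$, such that every such input satisfies*

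$$
\int_0^\infty\|u(t)-\hat u(t)\|^2dt\le\kappa_{N,n}\int_0^\infty\|Qu(t)\|^2dt.
$$

*Proof.* We use the Cayley transform of the transport generator,

$$
(Tf)(\sigma)=2\int_0^\sigma \mathrm e^{-(\sigma-\sigma')}f(\sigma')\,d\sigma'-f(\sigma).
$$

Its Laplace multiplier $(1-s)/(1+s)$ has modulus one on the imaginary axis. Thus $T$ is a causal isometry of $L^2(0,\infty)$, and so a contraction on every $L^2(0,\ell)$. Each set $\{w>y\}$ with $y>0$ is an interval starting at zero. Integrating over $y$ shows that $T$ is a contraction on $X$. Let $(A,B,C)$ be the model from Theorem III.4.

For $\operatorname{Re}s>0$, put $\zeta=(1-s)/(1+s)$, and define $(E_sc)(\sigma)=\mathrm e^{-s\sigma}c$ for $c\in\mathbb C^m$. Direct integration gives $(I-\zeta T)E_s=(1+\zeta)E_1$. By (13),

$$
\|E_sc-G(s)c\|^2\le\kappa_{N,n}\|QE_sc\|^2, \tag{15}
$$

where
$$G(s)=(1+\zeta)C(I-\zeta A)^{-1}BE_1=2C\big[(I-A)+s(I+A)\big]^{-1}BE_1.$$

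The pencil in brackets is real, regular and of size $n$. By its Weierstrass form, $G$ is the sum of a polynomial and a real, strictly proper transfer function of order at most $n$.

Now $\|E_s\|^2\le\int w$, and $\|E_s\|\to0$ as $s\to+\infty$. By (15), $G$ is bounded on the right half-plane and tends to zero as $s\to+\infty$. The polynomial part therefore vanishes, and a minimal realization $(\tilde A,\tilde B,\tilde C)$ of $G$ is exponentially stable.

Inequality (15) extends to the imaginary axis by continuity. The transfer functions from $x$ to $u$ and to $\hat u$ are $E_s$ and $G(s)$, so Plancherel's theorem completes the proof. ∎

## IV. Methodology: state space models

For a strict contraction the proof is an algorithm. Starting from $W_0=0$, compute $W_j=\Phi(W_{j-1})$. Each step lowers the eigenvalues of $\kappa P+T^*W_{j-1}T$ by $\kappa-1$ and discards the negative ones. Then form the model by (8) and (9). The effect of stopping early can be certified a posteriori, without running the model on any input.

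**Proposition IV.1.** *Let $\|T\|\le\rho<1$ and $0<\delta<\min\{1,\kappa-1\}$. If $\|W_j-W_{j-1}\|_{\rm HS}\le\delta$, then the model built from $W_j$ is exponentially stable and $\kappa/(1-\delta)$-certified, and its order is at most $\kappa N/(\kappa-1-\delta)$. The stopping condition holds as soon as $\rho^{2(j-1)}\sqrt N\le\delta$.*

*Proof.* The stopping condition gives $\|T^*(W_j-W_{j-1})T\|\le\delta$, and therefore
$$W_j+\kappa Q\succeq(1-\delta)I+T^*W_jT.$$
Dividing $W_j$ and $\kappa$ by $1-\delta$ yields (7) and leaves $K$ unchanged, so Proposition III.2 applies.

With $k=\operatorname{rank}W_j$, the computation leading to (12) gives
$$\operatorname{tr}W_j\le\kappa N-(\kappa-1)k+\rho^2\operatorname{tr}W_j+\delta k,$$
which bounds the order. The last claim follows from $W_1=P$ and the contraction property. ∎

For a window of length $L$, run the algorithm with weights $\rho^{2k}$ for $k<L$, where $\rho^{-2L}=1+\varepsilon$ and $0<\varepsilon\le1$. The shift then has norm at most $\rho$. The new squared norm lies between $(1+\varepsilon)^{-1}$ and $1$ times the original one, so the model is $(1+\varepsilon)\kappa/(1-\delta)$-certified for the original window. The construction takes $O(\lceil\varepsilon^{-1}L\log(N/\delta)\rceil)$ symmetric eigendecompositions of size $mL$. Afterwards, the cost of a state update does not depend on $L$.

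## V. Examples

The following three examples are analytical.

### A. Sliding window with a Fourier basis

*Setup.* Let $w$ be the indicator of $(0,1)$. Let $V$ consist of the trigonometric polynomials of degree at most $M$, so that $N=2M+1$. The exact coefficients obey
$$\dot c_k=-2\pi ikc_k+x(t)-x(t-1).$$
The closure of [2], [6] replaces $x(t-1)$ by the reconstruction $\sum_{|l|\le M}\hat c_l$.

*Results.* Consider the steady state for $x(t)=\mathrm e^{i\pi t}$, in which $\|u\|=1$. Since $\sum_{|k|\le M}(2k+1)^{-1}=1/N$, we find

$$
c_k=\frac{2x(t)}{i\pi(2k+1)},\qquad
\hat c_k=\frac{c_k}{2}\Big(1+\frac1{i\pi N}\Big)^{-1}.
$$

Hence $\|\hat u\|\le1/2$, and the squared error is at least $1/4$ for every $N$. In contrast,
$$\|Qu\|^2=\frac4{\pi^2}\sum_{|k|>M}\frac1{(2k+1)^2}\le\frac1N.$$
By (15), our model with at most $2N-1$ states has squared error at most $2/N$. A closure tailored to the Fourier basis is given in [5]. Theorem III.9 needs no such tailoring and applies equally to wavelets or learned dictionaries.

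### B. Dissipative partial differential equations

*Semigroup properties.* Let $T=S(h)$, where $S$ is a contraction semigroup and $h>0$ is a time step. Examples from [9] are the heat equation, the transport equation and the Klein–Gordon equation in its energy norm. Sampled mild solutions satisfy (1), with $v_1$ the initial value and the later $v_t$ the contributions of sources and boundary data over one step.

*Results.* For any reduced basis of size $N$, there is a linear Markovian surrogate with $2N-1$ variables whose accumulated squared error is at most twice that of the projected true solution. The factor does not depend on the final time, the step size or the decay rate.

### C. Markov chains

*Semigroup properties.* Let $(Y_t)$ be a Markov chain on a standard Borel space with invariant law $\pi$. By Jensen's inequality, its Koopman operator $(Tf)(y)=\mathbb E[f(Y_1)\mid Y_0=y]$ is a contraction on $L^2(\pi)$. Let $V$ be spanned by $N$ linearly independent features.

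*Results.* Taking $v_1=f$ and no further input in (4) gives one model of order $2N-1$ such that, for all observables $f$ and all horizons,

$$
\sum_{t=0}^{\tau}\|T^tf-CA^tBf\|^2\le2\sum_{t=0}^{\tau}\operatorname{dist}(T^tf,V)^2.
$$

By (13), the same model approximates the value function $J=(I-\gamma T)^{-1}g$ for every reward $g\in L^2(\pi)$ and every discount $\gamma\in[0,1)$:

$$
\|J-C(I-\gamma A)^{-1}Bg\|\le\sqrt2\,\operatorname{dist}(J,V).
$$

The projected Bellman equation corresponds to (5), and its classical factor is $(1-\gamma^2)^{-1/2}$ [21]. Our bound does not conflict with the lower bounds of [22]. Those restrict the information available to the learner, whereas our construction uses $T$.

## VI. Discussion

We have shown that any $N$-dimensional linear summary of a fading history can be maintained by a time-invariant linear recurrence with $O(N)$ states, at a constant loss on every input. The error bound becomes independent of the horizon once the subspace constraint is soft and the residual, defined as in [9], is weighted by the fixed point of (11). The rank of this weight is the number of states.

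The constant is optimal over all contractive evolutions. For pure histories, where the input enters only through the boundary, we do not claim that it is optimal. There, the worst-case order needed for the ratio $1+\varepsilon$ lies between $\Omega(N/\sqrt\varepsilon)$ and $O(N/\varepsilon)$ as $\varepsilon\to0$.

Our construction assumes that $T$ is known, which is automatic for histories. We have not studied its estimation from data in the other examples, or whether gradient training finds comparable models. Input-dependent scalar gates are covered by Remark III.5, while input-dependent matrix gates remain open.
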